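\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\A{\mathcal A}
\def\M{\mathcal M}
\def\F{\mathcal F}

\title{A short proof that generic mixture models form a geodesic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we simplify the proof of a theorem of Dusson, Ehrlacher and Nouaime: finite mixtures of atoms taken from a geodesic space form a geodesic space for the mixture Wasserstein distance. We first write two mixtures with the same weights. A transport plan issued from one of them is then also a transport plan issued from the other, so the triangle inequality takes one line and no composite plan has to be built. The same representation gives the other metric axioms, the geodesics and the barycenters. We then show that the argument covers every set of atoms for which the distance is well defined, namely those with identifiable mixtures. For mixing measures it needs no condition at all.
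\end{abstract}

\section{Introduction}

Optimal transport between high-dimensional densities is expensive. When the densities are mixtures of a few simple measures, called atoms, one can instead move the weights from atom to atom, which is a small linear program. For gaussian atoms, Chen, Georgiou and Tannenbaum~\cite{CGT} and Delon and Desolneux~\cite{DD} showed that this defines a geodesic metric. With quantum chemistry in view, Dusson, Ehrlacher and Nouaime extended the result to any geodesic space of atoms and any exponent $p>1$ \cite[Propositions 3.5 and 3.6]{DEN}. This is the theorem considered here. All our references to~\cite{DEN} concern the preprint of January 2023.

Most of the work in its proof goes into the triangle inequality. In~\cite{CGT,DEN}, as in~\cite[Section 2.4]{PC}, two optimal plans are glued into a third one, whose marginals must be checked and whose cost is estimated through triple sums. This is the simplest earlier proof that we know. For general Wasserstein spaces, one can also avoid the full disintegration theorem~\cite{CD}, compose transport maps and approximate~\cite{San}, or use Kantorovich duality~\cite{Gol}. Geodesics over a Polish space can be obtained from a submetry defined on a nonlinear Lebesgue space~\cite{BMNN}. These approaches treat more general measures and need more tools.

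In this work, we observe that the triangle inequality is immediate once the distance is known to be well defined. Indeed, an atom may be repeated in a mixture, and repeating atoms turns an optimal plan into a term-by-term matching. The contributions are the following.
\begin{enumerate}
\item We prove the theorem without forming the glued plan, for all $1\le p<\infty$, with no completeness or separability assumption. The only outside facts are Minkowski's inequality for finite sums and the existence of a minimum of a continuous function on a compact polytope.
\item We determine when the distance is well defined on mixtures, which the statement in~\cite{DEN} presupposes. An example shows that otherwise the theorem can fail, however the decompositions are chosen.
\end{enumerate}

Several ingredients are known. Repeating points so that a plan becomes a matching is the blow-up and alignment of Chowdhury and Needham~\cite[Section 2.2]{CN}, who build on work of Sturm and use it for Gromov--Wasserstein geodesics and means. Our geodesic is the one of~\cite{CGT,DEN}, and Wasserstein distances between mixing measures are studied by Nguyen~\cite{Ngu}. The simplification consists in deriving the triangle inequality from the alignment.

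Section~\ref{sec:prelim} contains the definitions. The whole proof of the theorem is in Section~\ref{sec:main}, and Sections~\ref{sec:bar} and~\ref{sec:wass} recover two companion results of~\cite{DEN}. Section~\ref{sec:ident} deals with identifiability.

\section{Preliminaries on mixtures and geodesic spaces}\label{sec:prelim}

We begin by fixing the setting. Let $\Omega\subset\R^d$ be a Borel set, $\A$ a set of probability measures on $\Omega$, called atoms, $\delta$ a metric on $\A$, and $1\le p<\infty$. The Dirac mass at a point $x$ of any set is written $[x]$. For finitely many weights $\lambda_i\ge0$ and real numbers $f_i$, we put
\[
\|f_i\|_\lambda:=\Big(\sum_i\lambda_i|f_i|^p\Big)^{1/p}.
\]
Minkowski's inequality states that $\|f_i+g_i\|_\lambda\le\|f_i\|_\lambda+\|g_i\|_\lambda$.

\subsection{Mixtures and mixture distance}

\begin{definition}[Mixture, mixing measure]
A \emph{list} is a finite family $(\lambda_j,a_j)_j$ with $a_j\in\A$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. As in~\cite[Definition 3.1]{DEN}, the atoms need not be distinct. The list represents the \emph{mixture} $\sum_j\lambda_ja_j$, a measure on $\Omega$, and the \emph{mixing measure} $\sum_j\lambda_j[a_j]$, a measure on $\A$. The sets of mixtures and of mixing measures are denoted by $\M(\A)$ and $\F(\A)$.
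\end{definition}

\begin{definition}[Mixture distance]
A \emph{plan} between two lists $X=(\lambda_j,a_j)_j$ and $Y=(\kappa_k,b_k)_k$ is a nonnegative matrix $w$ with row sums $\lambda_j$ and column sums $\kappa_k$. With $\Pi(\lambda,\kappa)$ the set of plans, we define
\begin{equation}\label{eq:D}
D(X,Y):=\min_{w\in\Pi(\lambda,\kappa)}\|\delta(a_j,b_k)\|_w .
\end{equation}
\end{definition}

This is the quantity $\delta_{\M,p}$ of~\cite[Definition 3.3]{DEN}. The minimum exists because $\Pi(\lambda,\kappa)$ is compact and contains $(\lambda_j\kappa_k)$. Transposing plans shows that $D$ is symmetric. Note that $\Pi(\lambda,\kappa)$ depends on the weights only, and not on the atoms.

\subsection{Geodesic spaces}

A \emph{geodesic} in a metric space $(E,d)$ is a path $(x_t)_{t\in[0,1]}$ such that
\begin{equation}\label{eq:geo}
d(x_s,x_t)\le(t-s)\,d(x_0,x_1)\qquad\text{for }0\le s\le t\le1 .
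\end{equation}
Equality then holds, since otherwise $d(x_0,x_s)+d(x_s,x_t)+d(x_t,x_1)<d(x_0,x_1)$. The path thus has constant speed and length $d(x_0,x_1)$. The space is \emph{geodesic} if any two points are joined by a geodesic.

\section{Metric, geodesics and barycenters for mixtures}

In this section, we prove the theorem for generic atoms. We then describe the barycenters and treat the case where $\delta$ is a Wasserstein metric.

\subsection{Distance and geodesics between generic mixtures}\label{sec:main}

We first check that repeating an atom has no effect on~\eqref{eq:D}.

\begin{lemma}\label{lem}
$D(X,Y)$ depends only on the mixing measures of $X$ and $Y$.
\end{lemma}

\begin{proof}
Let $X'$ be obtained from $X$ by cutting a term $(\lambda_j,a_j)$ into $(\theta\lambda_j,a_j)$ and $((1-\theta)\lambda_j,a_j)$, with $\theta\in[0,1]$. Cutting the corresponding row $r$ into $\theta r$ and $(1-\theta)r$ turns a plan for $(X,Y)$ into a plan for $(X',Y)$. Adding the two rows turns any plan for $(X',Y)$ into a plan for $(X,Y)$. Neither operation changes the cost, so $D(X',Y)=D(X,Y)$. We may therefore merge equal atoms, and of course reorder the terms and delete those of zero weight. What remains of $X$ is determined by its mixing measure. The same applies to $Y$.
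\end{proof}

\begin{theorem}[Metric and geodesic space]\label{thm}
Formula~\eqref{eq:D} defines a metric on $\F(\A)$, which is geodesic if $(\A,\delta)$ is geodesic. The same holds on $\M(\A)$ whenever~\eqref{eq:D} defines a function on $\M(\A)\times\M(\A)$.
\end{theorem}

The second assertion is~\cite[Propositions 3.5 and 3.6]{DEN}, where $\delta_{\M,p}$ is introduced as such a function.

\begin{proof}
We treat both spaces together, writing $\sum_i\lambda_ia_i$ for the element represented by a list. In both, $D$ may be computed from any representing lists, by Lemma~\ref{lem} or by hypothesis. In particular, the diagonal plan gives
\begin{equation}\label{eq:diag}
D\Big(\sum_i\lambda_ia_i,\sum_i\lambda_ib_i\Big)\le\|\delta(a_i,b_i)\|_\lambda .
\end{equation}
Given $\mu_0$ and $\mu_1$, take an optimal plan between lists representing them. Enumerate its entries as $(\lambda_i)_i$, and let $a_i$ and $b_i$ be the atoms of the row and of the column of the $i$-th entry. Then
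\begin{equation}\label{eq:align}
\mu_0=\sum_i\lambda_ia_i,\qquad \mu_1=\sum_i\lambda_ib_i,\qquad D(\mu_0,\mu_1)=\|\delta(a_i,b_i)\|_\lambda .
\end{equation}

\emph{Metric.} By~\eqref{eq:diag}, $D(\mu_0,\mu_0)=0$. If $D(\mu_0,\mu_1)=0$, then $a_i=b_i$ whenever $\lambda_i>0$, so $\mu_0=\mu_1$. Now let $\nu=\sum_l\kappa_lz_l$, and let $w$ be an optimal plan between $(\lambda_i,a_i)_i$ and $(\kappa_l,z_l)_l$. Since $\mu_1$ has the same weights as $\mu_0$, \emph{the same matrix $w$} is a plan between $\mu_1$ and $\nu$. By the triangle inequality for $\delta$ and Minkowski's inequality,
\[
D(\mu_1,\nu)\le\|\delta(b_i,z_l)\|_w\le\|\delta(b_i,a_i)\|_w+\|\delta(a_i,z_l)\|_w=D(\mu_1,\mu_0)+D(\mu_0,\nu),
\]
where the last step uses $\sum_lw_{il}=\lambda_i$.

\emph{Geodesics.} Choose a geodesic $a_i(t)$ from $a_i$ to $b_i$ for each $i$. The path
\begin{equation}\label{eq:path}
\mu_t:=\sum_i\lambda_i\,a_i(t),\qquad t\in[0,1],
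\end{equation}
joins $\mu_0$ to $\mu_1$. For $s\le t$, \eqref{eq:diag} and~\eqref{eq:align} give
\[
D(\mu_s,\mu_t)\le\|\delta(a_i(s),a_i(t))\|_\lambda=(t-s)\,D(\mu_0,\mu_1).\qedhere
\]
\end{proof}

\begin{remark}
The proof in~\cite{DEN} removes zero weights, introduces the plan $w^{02}_{jl}=\sum_kw^{01}_{jk}w^{12}_{kl}/\lambda_1^k$, needs its two marginals, and estimates triple sums. It also uses Lemma~\ref{lem} tacitly, because its geodesic starts from a list with repeated atoms. The proof above keeps the lemma and drops the other steps. Cutting one row in two is the most elementary case of gluing, and unwinding all the cuts would give back $w^{02}$. The point is that this case, which the definition requires anyway, is enough.
\end{remark}

\begin{remark}
The remaining ingredient, Minkowski's inequality, is itself a special case of the theorem. Take as atoms the Dirac masses on $\R$, with $\delta([x],[y])=|x-y|$, and let
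\[
\mu_0=\sum_i\lambda_i[Ri],\qquad \mu_1=\sum_i\lambda_i[Ri-f_i],\qquad \nu=\sum_i\lambda_i[Ri+g_i].
\]
For large $R$ the diagonal plans are optimal, and the triangle inequality reads $\|f_i+g_i\|_\lambda\le\|f_i\|_\lambda+\|g_i\|_\lambda$.
\end{remark}

\subsection{Barycenters between two mixtures}\label{sec:bar}

Let us call \emph{alignment} of $\mu_0$ and $\mu_1$ any finite family $(\lambda_i,a_i,b_i)_i$ satisfying~\eqref{eq:align}. Reusing a plan as above also describes all barycenters, in either space of Theorem~\ref{thm}.

\begin{corollary}
Let $(\A,\delta)$ be geodesic, $p>1$ and $0<t<1$. The minimizers of
\[
B_t(\rho):=t^{1-p}D(\mu_0,\rho)^p+(1-t)^{1-p}D(\rho,\mu_1)^p
\]
are exactly the points $\mu_t$ given by~\eqref{eq:path}, for all choices of an alignment and of geodesics $a_i(\cdot)$.
\end{corollary}

\begin{proof}
By strict convexity of the $p$-th power, for $u,v\ge0$,
\begin{equation}\label{eq:conv}
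t^{1-p}u^p+(1-t)^{1-p}v^p\ge(u+v)^p,
\end{equation}
with equality if and only if $u=t(u+v)$. Hence $B_t\ge D(\mu_0,\mu_1)^p$, with equality at each $\mu_t$.

Conversely, let $\rho$ be a minimizer and $(\lambda_j,a_j,z_j)_j$ an alignment of $\mu_0$ and $\rho$. Let $w$ be an optimal plan between $(\lambda_j,z_j)_j$ and a list $(\kappa_k,b_k)_k$ representing $\mu_1$. It is also a plan between $\mu_0$ and $\mu_1$, so
\begin{align*}
D(\mu_0,\mu_1)^p=B_t(\rho)&=\sum_{j,k}w_{jk}\big(t^{1-p}\delta(a_j,z_j)^p+(1-t)^{1-p}\delta(z_j,b_k)^p\big)\\
&\ge\sum_{j,k}w_{jk}\,\delta(a_j,b_k)^p\ge D(\mu_0,\mu_1)^p .
\end{align*}
Equality holds throughout. Thus $(w_{jk},a_j,b_k)_{j,k}$ is an alignment, and whenever $w_{jk}>0$,
\[
\delta(a_j,z_j)=t\,\delta(a_j,b_k),\qquad \delta(z_j,b_k)=(1-t)\,\delta(a_j,b_k).
\]
Run a geodesic from $a_j$ to $z_j$ during $[0,t]$, then one from $z_j$ to $b_k$ during $[t,1]$. This path satisfies~\eqref{eq:geo}, so $\rho=\sum_{j,k}w_{jk}z_j$ has the form~\eqref{eq:path}.
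\end{proof}

For $p=2$, $t(1-t)B_t$ is the usual barycenter functional with weights $(1-t,t)$. An alignment may contain a pair of atoms several times, with different geodesics. Using one geodesic per pair gives the formula of~\cite[Corollary 3.7]{DEN}.

\subsection{Case of a Wasserstein metric on the atoms}\label{sec:wass}

Let $c$ be a Borel measurable metric on $\Omega$ and put $C(\gamma):=\int c^p\,d\gamma$. Suppose that, for all atoms $a$ and $b$, $\delta(a,b)^p$ is the minimum of $C$ over their couplings, and that this minimum is attained. Let $\Gamma$ be a set of couplings between atoms which contains all the optimal ones. The argument of~\cite[Proposition 4]{DD} and~\cite[Proposition 3.12]{DEN} then reduces to~\eqref{eq:diag} and~\eqref{eq:align}.

\begin{proposition}
Assume that $D$ is well defined on $\M(\A)$, and let $\mu_0,\mu_1\in\M(\A)$. Among the couplings of $\mu_0$ and $\mu_1$ that are finite mixtures of elements of $\Gamma$, the minimum of $C$ is $D(\mu_0,\mu_1)^p$. The minimizers are the measures $\sum_i\lambda_i\gamma_i$, where $(\lambda_i,a_i,b_i)_i$ is an alignment and $\gamma_i$ is an optimal coupling of $a_i$ and $b_i$.
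\end{proposition}

\begin{proof}
Let $\gamma=\sum_i\lambda_i\gamma_i$ be a competitor, with $\lambda_i>0$ and $\gamma_i\in\Gamma$ of marginals $a_i,b_i$. Then $\mu_0=\sum_i\lambda_ia_i$ and $\mu_1=\sum_i\lambda_ib_i$, so~\eqref{eq:diag} gives
\[
C(\gamma)\ge\sum_i\lambda_i\,\delta(a_i,b_i)^p\ge D(\mu_0,\mu_1)^p .
\]
Equality holds exactly in the stated case, which occurs because alignments exist.
\end{proof}

\section{Identifiable and non-identifiable mixtures}\label{sec:ident}

In this section, we show that Theorem~\ref{thm} covers every case in which the statement of~\cite{DEN} has a meaning. The set $\M(\A)$ is called \emph{identifiable} if each mixture has only one mixing measure. Gaussian mixtures are an example~\cite[Proposition 2]{DD}. In~\cite{DEN}, this condition appears only after the theorem, as Assumption 3.9, but it is already implicit in the definition of the distance.

\begin{proposition}
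Formula~\eqref{eq:D} defines a function on $\M(\A)\times\M(\A)$ if and only if $\M(\A)$ is identifiable.
\end{proposition}

\begin{proof}
Identifiability is sufficient by Lemma~\ref{lem}. If two lists $X$ and $Y$ have the same mixture and different mixing measures, then $D(X,X)=0<D(X,Y)$, since $D$ is a metric on $\F(\A)$.
\end{proof}

In the non-identifiable case, one could try to select particular lists, or to take the infimum over all lists. Neither convention restores the theorem.

\begin{example}
Let $p>1$, $\Omega=\R$ and $\A=\{a_x,\ x\in\R\}$, with
\[
a_x:=[x]\quad(x\ne0),\qquad a_0:=\tfrac12\big([-1]+[1]\big),\qquad \delta(a_x,a_y):=|x-y| .
\]
This space is isometric to $\R$, hence geodesic. Put $m_s:=\frac12(a_{s-1}+a_{s+1})$, so that $m_0=a_0$. The mixtures $a_{\pm1/4}$ and $m_{\pm1/4}$ give no mass to $\pm1$, so each has a single mixing measure. Whatever the lists,
\[
D(a_{-1/4},a_{1/4})=D(m_{-1/4},m_{1/4})=\tfrac12,\qquad D(a_{1/4},m_{1/4})=1 .
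\]
The infimum of~\eqref{eq:D} over all lists is at most $\frac14$ for both pairs $(a_{1/4},a_0)$ and $(m_0,m_{1/4})$. It therefore violates the triangle inequality.

Suppose next that $d$ is a geodesic metric on $\M(\A)$ such that each value $d(\mu,\nu)$ equals $D(X,Y)$ for some lists representing $\mu$ and $\nu$. These lists may depend on the pair. Write their atoms as $a_{x_j}$ and $a_{y_k}$, and let $w$ be an optimal plan. Since $a_x$ has mean $x$, Jensen's inequality gives
\[
|\operatorname{mean}(\nu)-\operatorname{mean}(\mu)|=\Big|\sum_{j,k}w_{jk}(y_k-x_j)\Big|\le\|y_k-x_j\|_w=d(\mu,\nu),
\]
with equality only if $y_k-x_j$ is constant on the support of $w$. A midpoint of $m_{-1/4}$ and $m_{1/4}$ is at distance $\frac14$ from both, so its mean is $0$. By the equality case, it is obtained from $m_{-1/4}$ by adding $\frac14$ to the index of each atom, so it equals $m_0$. In the same way, the midpoint of $a_{-1/4}$ and $a_{1/4}$ is $a_0$. As $a_0=m_0$, we reach the contradiction
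\[
1=d(a_{1/4},m_{1/4})\le d(a_{1/4},a_0)+d(m_0,m_{1/4})=\tfrac12 .
\]
\end{example}

For such atoms, the statement that remains true is the one on $\F(\A)$ in Theorem~\ref{thm}.

\end{document}
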